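# The Uniform Law of Large Numbers under the Best Stationary Sampling

Claude

*Autonomous unpublished manuscript*

A distribution on a standard Borel space and a countable family of Borel functions are given. We ask whether the uniform law of large numbers holds along *at least one* stationary ergodic sequence with this distribution. First, for a family with an integrable envelope, the infimum of the limiting uniform error over all such sequences is computed. It is the supremum of the lower integrals of the functions in the pointwise closed absolutely convex hull of the centred family. Second, for a Borel map into a separable Banach space, all attainable limits are determined without any integrability assumption. They form either the empty set or a closed affine subspace, as in the Lévy–Steinitz theorem. Finally, a zero infimum is shown to be attained for uniformly bounded, translation invariant families of continuous functions on a compact metrizable abelian group with Haar measure. On a certain non-abelian compact group it need not be attained. There the families which obey the uniform law along some stationary ergodic sequence form a complete analytic set, so no Borel criterion describes them.

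*AMS subject classifications.* Primary 60F15, 60G10, 60B12. Secondary 28A20, 37A30, 03E15.

*Key words and phrases:* Stationary, ergodic, uniform law of large numbers, lower integral, given marginals, Lévy–Steinitz theorem, Coxeter group, analytic set.

## 1. Introduction

Let $\pi$ be a probability measure on a standard Borel space $S$, let $T$ be a countable set, and let $f:S\times T\to\mathbf R$ be Borel in the first variable and bounded in the second. We regard $f$ as a map from $S$ into the space $B(T)$ of bounded functions with the supremum norm $\|\cdot\|_T$. Let $\mathcal E(\pi)$ denote the class of all stationary ergodic sequences $\xi=\{\xi_j\mid j\ge1\}$ whose terms have law $\pi$. Suppose that

$$\int_S\|f(s)\|_T\,\pi(ds)<\infty \tag{1.1}$$

and put $M(t)=\int f(s,t)\,\pi(ds)$. Then for each $\xi\in\mathcal E(\pi)$ the limit

$$C(\xi)=\lim_{n\to\infty}\Big\|\frac1n\sum_{j=1}^n f(\xi_j)-M\Big\|_T \tag{1.2}$$

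exists and is constant almost surely. Peskir and Weber [17] showed that $C(\xi)=0$ exactly when $f$ is eventually totally bounded in mean, extending the criterion of Hoffmann-Jørgensen [9] for independent sequences. Their condition involves the joint law of $\xi$ as well as $f$ and $\pi$. They also point to examples of Gerstenhaber, Tanny [21] and Aaronson [1], which show that (1.1) ceases to be necessary once independence is dropped.

Dependence can therefore help. This suggests the question studied here: *given only $f$ and $\pi$, can the stationary ergodic sequence be chosen so that the uniform law holds?*

The work on uniform laws known to us runs in the other direction. Talagrand [20] described the independent case combinatorially. Nobel and Dembo [16] carried uniform laws from independent to absolutely regular sequences, and this cannot be done for all ergodic sequences, see [3]. Adams and Nobel [2] and van Handel [8] treated families for which *every* ergodic sequence works.

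Closer to our question are some results on a single real function. Major [14] found a non-integrable function whose averages under two ergodic transformations have different limits. Adams and Rosenblatt [4] proved that a measurable function is a coboundary for some ergodic transformation if and only if its positive and negative parts have equal, possibly infinite, integrals. Couplings of finitely many given real distributions with a nearly or exactly constant sum are studied in [7] and [19].

Our answer has three parts. Let $\mathcal G$ be the closure of the absolutely convex hull of $\{f(\cdot,t)-M(t)\mid t\in T\}$ in the topology of pointwise convergence on $S$. Under (1.1) we prove in Theorem 1 that

$$\inf_{\xi\in\mathcal E(\pi)}C(\xi)=\sup_{g\in\mathcal G}\int_* g\,d\pi . \tag{1.3}$$

The members of the hull have integral zero, but those of $\mathcal G$ need not be measurable. Thus the only obstacle to making the error small is a limit function with a positive lower integral.

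In Theorem 4 we drop (1.1) and assume instead that the range of $f$ is separable. We then determine exactly which vectors are limits of the averages along some $\xi\in\mathcal E(\pi)$. The description is the one given by Lévy and Steinitz for the sums of a rearranged series in $\mathbf R^d$. For series it fails in every infinite-dimensional Banach space, see [10], whereas for ergodic averages it holds in every separable one. Maps with neither an integrable envelope nor a separable range are not treated.

It remains to ask whether a zero infimum in (1.3) is attained. Theorem 7 shows that it is, for uniformly bounded, translation invariant families of continuous functions on compact metrizable abelian groups. Theorem 9 attaches such a family on a non-abelian compact group to each tree. The infimum is zero whenever the tree has unbounded height, but a sequence with $C(\xi)=0$ exists exactly when the tree has an infinite branch. Consequently the exact existence problem admits no Borel criterion.

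## 2. Preliminary facts

A *word* is an element $w=(s_1,\dots,s_n)$ of the disjoint union $W=\bigcup_{n\ge1}S^n$, and $|w|=n$ is its length. For a real or vector valued function $\psi$ on $S$ we write $\psi[w]=\psi(s_1)+\dots+\psi(s_n)$. The *intensity* of a measure $\lambda$ on $W$ is the measure on $S$ given by
$$I_\lambda(A)=\int 1_A[w]\,\lambda(dw).$$
Maps into $B(T)$ are always assumed to have Borel coordinates. Since $T$ is countable, all norms below are Borel functions.

Whenever (1.1) holds we put
$$\varphi=f-M,\qquad F=\|\varphi\|_T,\qquad \Delta(w)=\frac{\|\varphi[w]\|_T}{|w|},\qquad \Delta_n(\xi)=\Delta(\xi_1,\dots,\xi_n).$$
The error $\Delta(w)$ does not depend on the order of the letters. If the letters are divided into several words, then $\Delta(w)$ is at most the average of their errors, weighted by length. The subadditive ergodic theorem [13] gives the following.

**(2.1)** *Under (1.1), for $\xi\in\mathcal E(\pi)$ the sequence $\Delta_n(\xi)$ converges almost surely and in mean to $C(\xi)=\inf_n E\Delta_n(\xi)$.*

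The next fact turns measures on words into ergodic sequences.

**(2.2)** *(Concatenation of independent words) Let $\lambda$ be a measure on $W$ with $I_\lambda=\pi$. Let $\psi:S\to B(T)$ satisfy $\int\psi^\#d\lambda<\infty$, where*
$$\psi^\#(s_1,\dots,s_n)=\max_{j\le n}\|\psi(s_1)+\dots+\psi(s_j)\|_T .$$
*Then there is $\xi\in\mathcal E(\pi)$ such that almost surely*
$$\limsup_{n\to\infty}\Big\|\frac1n\sum_{j=1}^n\psi(\xi_j)\Big\|_T\le\int\|\psi[w]\|_T\,\lambda(dw).$$
*If $\psi$ has separable range, these averages converge almost surely to the Bochner integral $\int\psi[w]\,\lambda(dw)$.*

To see this, note that $\int|w|\,d\lambda=1$, so $a=\lambda(W)$ lies in $(0,1]$. Take the Bernoulli shift on sequences $(w_i)_{i\in\mathbf Z}$ of words with law $\lambda/a$. The tower of height $|w_0|$ over it, with normalized measure, is ergodic, see [18]. On level $j$ observe the $j$-th letter of $w_0$. This observable has law $I_\lambda=\pi$ and generates a sequence $\xi\in\mathcal E(\pi)$.

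The sequence consists of a final part of $w_0$ followed by $w_1,w_2,\dots$. The latter words are still independent with law $\lambda/a$, because the height depends on $w_0$ only. If $k(n)$ of them are completed by time $n$, then $k(n)/n\to a$. The unfinished word contributes at most $\psi^\#(w_{k(n)+1})$ in norm, which is $o(n)$ almost surely by integrability. Both assertions now follow from the strong law for $\|\psi[w_i]\|_T$ and for $\psi[w_i]$ respectively.

We need one consequence of Kellerer's duality theorem [12]. It is Proposition 2.1 in [5], the case $n=1$ being trivial.

**(2.3)** *Let $B\subset S^n$ be a Borel set which is null for every probability measure whose $n$ marginals equal $\pi$. Then $B\cap(S\setminus Z)^n=\emptyset$ for some Borel set $Z$ with $\pi(Z)=0$.*

The lower integral $\int_*g\,d\pi$ is the supremum of $\int u\,d\pi$ over integrable Borel functions $u\le g$. Under (1.1) the set $\mathcal G$ is convex and symmetric. It is compact, since $|g|\le F$ for its members. For real numbers $p_i$ and points $s_i$ we have

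$$\Big\|\sum_{i=1}^np_i\varphi(s_i)\Big\|_T=\max_{g\in\mathcal G}\sum_{i=1}^np_i\,g(s_i). \tag{2.4}$$

The rest of this section is used only in Theorem 9 and Corollary 10. Let $V$ be the set of non-empty finite sequences of positive integers. For $v\in V$ let $|v|$ be its length and $P(v)$ the set of its non-empty initial segments, including $v$. A *chain* is a subset of $V$, possibly empty, any two elements of which are comparable as initial segments. A *tree* is a set $R\subset V$ with $P(v)\subset R$ for all $v\in R$. A tree has an infinite branch exactly when it contains an infinite chain.

**(2.5)** *In the compact space of trees, regarded as a subspace of $\{0,1\}^V$, those with an infinite branch form a complete analytic set* ([11], Theorem 27.1).

Let $\Gamma$ be the Coxeter group with generators $a_v$, $v\in V$, and relations
$$a_v^2=1,\qquad a_ua_v=a_va_u\quad\text{for }u\in P(v).$$
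Let $\ell$ denote length with respect to these generators. For finite $J\subset V$ let $\Gamma_J$ be the subgroup generated by $\{a_v\mid v\in J\}$. We use the following standard facts ([6], Section 2.4).

**(2.6)** *The group $\Gamma_J$ is the Coxeter group defined by the relations among its generators, and its length function is the restriction of $\ell$. Every coset $\Gamma_J\gamma$ contains an element $\gamma_0$ with $\ell(h\gamma_0)=\ell(h)+\ell(\gamma_0)$ for all $h\in\Gamma_J$.*

For a finite chain $J$ put $a_J=\prod_{u\in J}a_u$. The group $H_v=\Gamma_{P(v)}$ consists of the $2^{|v|}$ distinct elements $a_J$ with $J\subset P(v)$. Define the descent set
$$D(\gamma)=\{v\in V\mid \ell(a_v\gamma)<\ell(\gamma)\}.$$

**(2.7)** *The set $D(\gamma)$ is a chain. If $h\in H_v$ and $h\ne1$, then $D(h\gamma)\cap P(v)\ne D(\gamma)\cap P(v)$.*

Indeed, if $u$ and $v$ are incomparable, then $\Gamma_{\{u,v\}}$ is the infinite dihedral group. None of its elements is shortened on the left by both generators, and by (2.6) the same holds for $\gamma$. For the second assertion, (2.6) writes the elements of $H_v\gamma$ as $a_J\gamma_0$ with $J\subset P(v)$ and gives $D(a_J\gamma_0)\cap P(v)=J$.

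**(2.8)** *There are homomorphisms $q_1,q_2,\dots$ from $\Gamma$ into finite groups which separate the points of $\Gamma$, each of which sends all but finitely many generators to the identity.*

Given $\gamma\ne1$, choose a finite $J$ with $\gamma\in\Gamma_J$. Sending the generators outside $J$ to the identity defines a retraction of $\Gamma$ onto $\Gamma_J$. The latter group is finitely generated and linear ([6], Section 4.2), hence residually finite by Mal'cev's theorem [15]. So $\gamma$ survives in a finite quotient of $\Gamma_J$. Since $\Gamma$ is countable, (2.8) follows.

## 3. The uniform law of large numbers for a well chosen sequence

We begin with families satisfying (1.1), for which we write
$$\rho(f)=\sup_{g\in\mathcal G}\int_*g\,d\pi .$$

**Theorem 1.**

*Let $\pi$ be a probability measure on a standard Borel space $S$, let $T$ be countable, and let $f:S\to B(T)$ have Borel coordinates and satisfy (1.1). Then*
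$$\inf_{\xi\in\mathcal E(\pi)}C(\xi)=\rho(f).$$

**Proof.** Let $\zeta_1,\dots,\zeta_n$ be any random variables with common law $\pi$. If $g\in\mathcal G$ and $u\le g$ is Borel and integrable, then (2.4) gives $n^{-1}\sum_ju(\zeta_j)\le\Delta(\zeta_1,\dots,\zeta_n)$. Taking expectations and then suprema, we obtain

$$\rho(f)\le E\Delta(\zeta_1,\dots,\zeta_n). \tag{3.1}$$

By (2.1), $C(\xi)\ge\rho(f)$ for every $\xi\in\mathcal E(\pi)$.

For the converse define the cost of a measure on words by $c(\lambda)=\int\|\varphi[w]\|_T\,\lambda(dw)$, and let $\epsilon>0$. Proposition 2 below supplies a finite measure $\lambda$ on $W$ and a Borel function $h\ge0$ such that

$$I_\lambda=h\pi,\qquad\int|h-1|(1+F)\,d\pi<\epsilon,\qquad c(\lambda)<\rho(f)+\epsilon . \tag{3.2}$$

We correct the intensity in two steps. First, in each word keep each letter $s$ independently with probability $\min(1,1/h(s))$, and discard the words which become empty. The kept letters have intensity $(h\wedge1)\pi$ and the removed letters have intensity $(h-1)^+\pi$. By the triangle inequality the cost grows by at most $\int(h-1)^+F\,d\pi$. Next add the measure $(1-h)^+\pi$ on words of length one, at a cost of $\int(1-h)^+F\,d\pi$.

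The resulting measure $\lambda'$ has intensity $\pi$ and cost less than $\rho(f)+2\epsilon$. Moreover $\varphi^\#(w)\le F[w]$, so $\int\varphi^\#d\lambda'\le\int F\,d\pi<\infty$. Thus (2.2) yields $\xi\in\mathcal E(\pi)$ with $C(\xi)<\rho(f)+2\epsilon$. $\square$

We now supply the postponed step. The passage from an integral inequality to a pointwise one by means of (2.3) follows the treatment of cyclical monotonicity in [5].

**Proposition 2.**

*In the setting of Theorem 1, for every $\epsilon>0$ there are $\lambda$ and $h$ satisfying (3.2).*

**Proof.** Let $\mu=(1+F)\pi$. Let $\mathcal K$ consist of the pairs $(h,a)\in L^1(\mu)\times\mathbf R$ for which some finite measure $\lambda$ on $W$ has $I_\lambda=h\pi$ and $c(\lambda)\le a$. This is a convex cone, and we must show that $(1,\rho(f))$ lies in its closure.

Suppose it does not. The Hahn–Banach theorem gives a number $b$ and a Borel function $u$, with $u/(1+F)$ bounded, such that

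$$\int uh\,d\pi\le ba\quad\text{for all }(h,a)\in\mathcal K,\qquad\int u\,d\pi>b\rho(f). \tag{3.3}$$

Since $(0,1)\in\mathcal K$, we have $b\ge0$. Words of length one show that $(1,\int F\,d\pi)\in\mathcal K$, which excludes $b=0$. So we may take $b=1$.

Consider the Borel sets
$$B_n=\{w\in S^n\mid u[w]>\|\varphi[w]\|_T\}.$$
Suppose that a probability measure with all marginals $\pi$ charges $B_n$. Its restriction $\lambda$ to $B_n$ has intensity $h\pi$ with $0\le h\le n$, and
$$\int uh\,d\pi=\int u[w]\,\lambda(dw)>c(\lambda).$$
This contradicts (3.3). Applying (2.3) for every $n$, we find one Borel null set $Z$ such that $u[w]\le\|\varphi[w]\|_T$ for all words with letters outside $Z$.

Fix $s_1,\dots,s_m\notin Z$. Letters may be repeated, so
$$\sum_ip_iu(s_i)\le\Big\|\sum_ip_i\varphi(s_i)\Big\|_T$$
for every rational probability vector $p$, and by continuity for every probability vector. In view of (2.4), this says that
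$$\min_p\ \max_{g\in\mathcal G}\ \sum_ip_i\big(g(s_i)-u(s_i)\big)\ge0 .$$
The restrictions of $\mathcal G$ to these points form a compact convex subset of $\mathbf R^m$. By the minimax theorem, some $g\in\mathcal G$ satisfies $g(s_i)\ge u(s_i)$ for all $i$.

Since $\mathcal G$ is compact, a single $g\in\mathcal G$ satisfies $g\ge u$ on all of $S\setminus Z$. On $Z$ we have $g\ge-F$. Hence $\int_*g\,d\pi\ge\int u\,d\pi>\rho(f)$, which contradicts the definition of $\rho(f)$. $\square$

**Corollary 3.**

*In the setting of Theorem 1 the following statements are equivalent:*

(i) *For every $\epsilon>0$ there is $\xi\in\mathcal E(\pi)$ with $C(\xi)<\epsilon$.*

(ii) *Some sequence $\zeta$ with common law $\pi$, not necessarily stationary, satisfies $E\Delta_n(\zeta)\to0$.*

(iii) *$\int_*g\,d\pi\le0\le\int^*g\,d\pi$ for every $g\in\mathcal G$.*

**Proof.** As $\mathcal G$ is symmetric and contains $0$, statement (iii) means $\rho(f)=0$. So (iii) implies (i) by Theorem 1, and (ii) implies (iii) by (3.1).

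Assume (i). By (2.1) there are random words $w_k$ of fixed lengths $n_k$, with all letters of law $\pi$, such that $E\Delta(w_k)\le1/k$. Let $\zeta$ consist of $r_1$ copies of $w_1$, then $r_2$ copies of $w_2$, and so on, where $r_k\ge kn_{k+1}$. If time $n$ falls in stage $k+1$, the unfinished word contributes at most $k^{-1}\int F\,d\pi$ to $E\Delta_n(\zeta)$. The finished words contribute at most a Cesàro mean of a sequence tending to zero. This proves (ii). $\square$

We turn to maps without an integrable envelope. A separable Banach space embeds isometrically into $B(\mathbf N)$, so (2.2) applies to maps with values in it.

**Theorem 4.**

*Let $X$ be a real separable Banach space, let $f:S\to X$ be a Borel map, and let $L\in X$. The following statements are equivalent:*

(i) *For some $\xi\in\mathcal E(\pi)$, $n^{-1}\sum_{j\le n}f(\xi_j)\to L$ in norm almost surely.*

(ii) *For some $\xi\in\mathcal E(\pi)$, the same convergence holds in probability.*

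(iii) *Whenever $x^*\in X^*$ and $(x^*f)^+$ is integrable, $x^*f$ is integrable and $\int x^*f\,d\pi=x^*L$.*

**Proof.** Clearly (i) implies (ii). If $(x^*f)^+$ is integrable, Birkhoff's theorem and truncation show that the averages of $x^*f(\xi_j)$ converge almost surely to $\int x^*f\,d\pi\in[-\infty,\infty)$. Hence (ii) implies (iii).

Assume (iii), and put $A_b=\{\|f\|\le b\}$. Let $K_b$ be the set of Bochner integrals $\int hf\,d\pi$, where $h$ is Borel and $1_{A_b}\le h\le1_{A_{b'}}$ for some finite $b'$. This set is convex, and we claim that $L$ lies in its closure. Otherwise some $x^*\in X^*$ satisfies
$$x^*L>\sup_{K_b}x^*=\int_{A_b}x^*f\,d\pi+\int_{S\setminus A_b}(x^*f)^+d\pi .$$
Then $(x^*f)^+$ is integrable and $x^*L>\int x^*f\,d\pi$, against (iii).

We can therefore choose inductively $b_k\uparrow\infty$ and Borel functions $h_k$ such that
$$1_{A_{b_k}}\le h_k\le1_{A_{b_{k+1}}},\qquad\Big\|\int h_kf\,d\pi-L\Big\|\le2^{-k}.$$
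With $h_0=0$, put
$$d_k=h_k-h_{k-1},\qquad p_k=\int d_k\,d\pi,\qquad y_k=\int d_kf\,d\pi .$$
Then $d_k\ge0$ and $\sum_kd_k=1$, while $\sum_k\|y_k\|<\infty$ and $\sum_ky_k=L$. Omit the indices with $p_k=0$, and let $\pi_k=d_k\pi/p_k$.

The map $f$ is bounded $\pi_k$-almost surely. By the strong law in $X$ and bounded convergence,
$$\frac1m\int f^\#\,d\pi_k^{\otimes m}\longrightarrow\frac{\|y_k\|}{p_k}\qquad(m\to\infty).$$
Choose $m_k$ such that $(p_k/m_k)\int f^\#d\pi_k^{\otimes m_k}\le\|y_k\|+2^{-k}$, and define
$$\lambda=\sum_k\frac{p_k}{m_k}\,\pi_k^{\otimes m_k}.$$
Then $I_\lambda=\sum_kp_k\pi_k=\pi$ and $\int f^\#d\lambda<\infty$. Also $\int f[w]\,\lambda(dw)=\sum_ky_k=L$. Now (i) follows from (2.2). $\square$

**Corollary 5.**

*In the setting of Theorem 4, the set of attainable limits is either empty or a translate of*
$$\{x\in X\mid x^*x=0\ \text{ whenever }x^*f\in L^1(\pi)\}.$$
*If $f$ is Pettis integrable, the strong law holds along some $\xi\in\mathcal E(\pi)$, and the Pettis integral is the only attainable limit.*

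**Proof.** If (iii) holds for one vector $L_0$, then integrability of $(x^*f)^+$ is equivalent to that of $x^*f$. Hence (iii) holds for $L$ exactly when all these functionals vanish at $L-L_0$. For a Pettis integrable map every $x^*f$ is integrable, and the Pettis integral satisfies (iii). $\square$

For example, let $\pi$ give mass $p_k>0$ to $k\in\mathbf N$. The map $f(k)=e_k/(kp_k)$ into $\ell^2$ has a non-integrable norm, yet it obeys the strong law along a suitable ergodic sequence. The map $f(k)=e_k/p_k$ into $c_0$ obeys it along none, although every $x^*f$ is integrable.

We return to (1.1) and ask when a zero infimum is attained. The sequence in Corollary 3 (ii) has small errors only on its initial segments. The next proposition shows that small errors on all consecutive blocks suffice.

**Proposition 6.**

*Let $S$ be a compact metric space, and let the functions $f(\cdot,t)$, $t\in T$, be continuous and uniformly bounded. Let $\zeta_0,\zeta_1,\dots$ have common law $\pi$. Suppose that for every $\epsilon>0$ there are $m\ge1$ and a finite set $T_0\subset T$ such that*

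$$E\,\big\|\varphi[\zeta_{im},\dots,\zeta_{im+m-1}]\big\|_{T\setminus T_0}\le\epsilon m\qquad\text{for all }i\ge0 . \tag{3.4}$$

*Then $C(\xi)=0$ for some $\xi\in\mathcal E(\pi)$.*

**Proof.** Let $|\varphi|\le b$, and take independent copies $\zeta^{(0)},\zeta^{(1)},\dots$ of the whole sequence. For $n\ge0$ with binary expansion $n=\sum_in_i2^i$ put
$$\alpha(n)=\sum_in_{2i}2^i,\qquad\beta(n)=\sum_in_{2i+1}2^i,\qquad\eta_n=\zeta^{(\alpha(n))}_{\beta(n)}.$$
Up to order, a block $w=(\eta_n\mid i4^r\le n<(i+1)4^r)$ is a square array. It has $2^r$ independent rows, each consisting of $2^r$ consecutive terms of a copy of $\zeta$. By independence of the rows, every bounded Borel function $u$ with $\int u\,d\pi=0$ satisfies

$$E\,|4^{-r}u[w]|\le2^{-r/2}\sup|u| . \tag{3.5}$$

Each row splits into blocks as in (3.4) and at most $2m$ further letters. Using (3.5) for the coordinates in $T_0$, we get
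$$E\Delta(w)\le\epsilon+2mb\,2^{-r}+|T_0|\,b\,2^{-r/2}.$$
Any run of consecutive terms of $\eta$ splits in turn into such square blocks and at most $2\cdot4^r$ further letters. Letting $n\to\infty$, then $r\to\infty$, and then $\epsilon\to0$, we obtain

$$\sup_iE\Delta(\eta_{i+1},\dots,\eta_{i+n})\to0,\qquad\sup_iE\Big|\frac1n\sum_{j=1}^nu(\eta_{i+j})-\int u\,d\pi\Big|\to0 \tag{3.6}$$

for every continuous $u$.

Let $Q$ be a weak limit point of $N^{-1}\sum_{i<N}\mathrm{Law}(\eta_{i+1},\eta_{i+2},\dots)$ on the compact space $S^{\mathbf N}$. It is shift invariant. The function $\Delta_n$ is bounded and lower semicontinuous, so (3.6) gives $\int\Delta_n\,dQ\to0$. It also gives that the averages of each continuous $u$ tend to $\int u\,d\pi$ in $L^1(Q)$.

Apply Fatou's lemma to the ergodic decomposition of $Q$. Almost every component $\nu$ satisfies $\liminf_n\int\Delta_n\,d\nu=0$, together with the corresponding relation for each $u$ in a countable dense subset of $C(S)$. By the mean ergodic theorem, the latter relations force the marginal of $\nu$ to be $\pi$. By (2.1), a sequence $\xi$ with law $\nu$ has $C(\xi)=0$. $\square$

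When $S$ is a compact group and $\pi$ is its Haar measure, we call $f$ *translation invariant* if $\Delta(s_1x,\dots,s_nx)=\Delta(s_1,\dots,s_n)$ for all words and all $x\in S$.

**Theorem 7.**

*Let $S$ be a compact metrizable abelian group with Haar measure $\pi$. Let $f$ be a countable, uniformly bounded, translation invariant family of continuous functions. Then $\rho(f)=\inf_{w\in W}\Delta(w)$. This number is zero if and only if $C(\xi)=0$ for some $\xi\in\mathcal E(\pi)$.*

**Proof.** Let $U$ have law $\pi$. Translating a word $w$ by $U$ and using (3.1) gives $\rho(f)\le\Delta(w)$. Since $C(\xi)\ge\inf_w\Delta(w)$ for every $\xi$, Theorem 1 gives the stated formula. It also shows that $C(\xi)=0$ implies $\rho(f)=0$.

Suppose that $\rho(f)=0$. Choose words $w_k=(x_{k,0},\dots,x_{k,n_k-1})$ with $\Delta(w_k)\le1/k$. By repetition and translation we may assume that $n_k\ge2$ and $x_{k,0}=1$. Write each $n\ge0$ as $n=\sum_kd_k\,n_1\cdots n_{k-1}$ with $0\le d_k<n_k$, and put
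$$\zeta_n=U\prod_kx_{k,d_k}.$$
Only finitely many factors differ from $1$. For $m=n_1\cdots n_k$, commutativity shows that each block $(\zeta_{im},\dots,\zeta_{im+m-1})$ is, up to order, a concatenation of translates of $w_k$. Its error is therefore at most $1/k$, and Proposition 6 applies. $\square$

A set $\Lambda\subset\mathbf Z\setminus\{0\}$ is *Bohr recurrent* if, for all points $z_1,\dots,z_d$ of the unit circle and all $\delta>0$, some $k\in\Lambda$ satisfies $\max_i|z_i^k-1|<\delta$.

**Corollary 8.**

*Let $\pi$ be the uniform law on the unit circle, and let $\Lambda\subset\mathbf Z\setminus\{0\}$ be non-empty. There is $\xi\in\mathcal E(\pi)$ with*
$$\sup_{k\in\Lambda}\Big|\frac1n\sum_{j=1}^n\xi_j^k\Big|\to0\quad\text{almost surely}$$
*if and only if $\Lambda$ is not Bohr recurrent.*

**Proof.** Take the functions $z\mapsto\mathrm{Re}(qz^k)$, where $k\in\Lambda$ and $q$ is a root of unity. The displayed supremum is then $\Delta_n(\xi)$, and the family is translation invariant. If $\Lambda$ is Bohr recurrent, every word has error $1$.

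Otherwise there are $z_1,\dots,z_d$ and $\delta>0$ with $\max_i|z_i^k-1|\ge\delta$ for all $k\in\Lambda$. Then $w=(1,z_1,\dots,z_d)$ has $\Delta(w)<1$. The word listing all $r$-fold products of letters of $w$ has error $\Delta(w)^r$, which tends to zero. So Theorem 7 applies. $\square$

The primes and the powers of two are examples for which such a sequence exists. Independent sampling gives the limit $1$ for every infinite $\Lambda$, by Weyl's metric equidistribution theorem.

We now show that Theorem 7 fails without commutativity. Use (2.8) to identify $\Gamma$ with a subgroup of a countable product of finite groups. From now on $S$ is its closure, an infinite compact metrizable group, and $\pi$ is the Haar measure of $S$. Let $N_k$ be the kernel of the projection of $S$ to the first $k$ factors. These open normal subgroups decrease to $\{1\}$, and $\pi(N_k)\to0$.

Let $T$ be the set of pairs $(k,A)$, where $A$ is a union of cosets of $N_k$. There are finitely many such pairs for each $k$. For a tree $R$ put
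$$K_R=\{1\}\cup\bigcup_{v\in R}H_v .$$
Call $(k,A)$ *admissible for $R$* if
$$x,y\in A\ \text{ and }\ xy^{-1}\in K_R\quad\Longrightarrow\quad xy^{-1}\in N_k .$$
Define $f_R(s,(k,A))=1_A(s)$ if the pair is admissible, and $f_R(s,(k,A))=0$ otherwise. These functions are continuous. Right translations preserve admissibility, so $f_R$ is translation invariant.

**Theorem 9.**

*For the family $f_R$ the following statements hold:*

(i) *If $R$ contains arbitrarily long sequences, then $\inf_{\xi\in\mathcal E(\pi)}C(\xi)=0$.*

(ii) *If $R$ has an infinite branch, then $C(\xi)=0$ for some $\xi\in\mathcal E(\pi)$.*

(iii) *If $R$ has no infinite branch, then $\inf_mE\Delta_m(\xi)>0$ for every stationary sequence $\xi$ with common law $\pi$.*

**Proof.** Fix $v\in R$. Choose $k_0$ with $H_v\cap N_{k_0}=\{1\}$, and let $T_0$ be the finite set of pairs with $k<k_0$. If $(k,A)$ is admissible and $k\ge k_0$, then $A$ meets each coset $H_vx$ in at most one point. In particular the sets $hA$, $h\in H_v$, are disjoint, so $\pi(A)\le2^{-|v|}$. Thus every word $w$ listing a coset $H_vx$ satisfies

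$$\|\varphi[w]\|_{T\setminus T_0}\le1=2^{-|v|}\,|w| . \tag{3.7}$$

*(i)* Concatenate the cosets $H_vU_1,\dots,H_vU_r$, where the $U_i$ are independent with law $\pi$. Each letter of this word has law $\pi$. By (3.7) and independence, its mean error is at most $2^{-|v|}+|T_0|r^{-1/2}$. Hence (3.1) gives $\rho(f_R)\le2^{-|v|}$ for every $v\in R$, and (i) follows from Theorem 1.

*(ii)* Let $v_0,v_1,\dots$ be a branch of $R$ with $|v_i|=i+1$. For $n=\sum_in_i2^i$ put $J(n)=\{v_i\mid n_i=1\}$ and $\zeta_n=a_{J(n)}U$, where $U$ has law $\pi$. Each block $(\zeta_n\mid i2^r\le n<(i+1)2^r)$ lists a coset $H_{v_{r-1}}x$. So (3.7) verifies the hypothesis of Proposition 6.

*(iii)* Let $\mathcal J$ be the set of chains contained in $R$. It is closed in $\{0,1\}^V$, and all its members are finite. Thus $\mathcal J$ is *both compact and countable*. The proof has three steps.

*Step 1: a lower bound for the error.* The map $J\mapsto a_J$ from $\mathcal J$ into $S$ is continuous, because each $q_k(a_J)$ depends on finitely many coordinates of $J$. Its image $K_R$ is therefore compact.

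Call a finite set $Y\subset S$ *free* if $xy^{-1}\notin K_R$ for all distinct $x,y\in Y$. The sets $N_kK_R$ decrease to $K_R$. Hence, for a free $Y$ and all large $k$, none of these quotients lies in $N_kK_R$. As $N_k$ is normal, the pair $(k,N_kY)$ is then admissible. Since $\pi(N_kY)\to0$, every word satisfies

$$\Delta(s_1,\dots,s_m)\ge\frac1m\,\#\{j\le m\mid s_j\in Y\}\qquad\text{for every free }Y. \tag{3.8}$$

*Step 2: a colouring by chains.* Given a word $(s_1,\dots,s_n)$ and $j\le n$, let $i$ be the least index with $s_js_i^{-1}\in\Gamma$. Give the position $j$ the colour
$$\kappa_j=D(s_js_i^{-1})\cap R .$$
It belongs to $\mathcal J$ by (2.7), and it is a Borel function of the word because $\Gamma$ is countable. Two letters in the same coset $\Gamma x$ use the same index $i$. Hence (2.7) also gives

$$v\in R,\quad s_js_l^{-1}\in H_v\setminus\{1\}\quad\Longrightarrow\quad\kappa_j\cap P(v)\ne\kappa_l\cap P(v). \tag{3.9}$$

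*Step 3: use of stationarity.* Let $\kappa_1^n,\dots,\kappa_n^n$ be the colours of $(\xi_1,\dots,\xi_n)$, and put $\nu_n=n^{-1}\sum_j\mathrm{Law}(\kappa_j^n)$. Since $\mathcal J$ is compact, a subsequence of $\nu_n$ converges weakly to a probability measure $\nu$. Since $\mathcal J$ is countable, there is $J_0\in\mathcal J$ with
$$p=\nu(\{J_0\})>0 .$$

Fix $m\ge1$ and $\delta>0$. Given a finite tree $R'\subset R$, call a block of $m$ consecutive terms of $\xi$ *good* if every quotient $\xi_j\xi_l^{-1}$ from the block which lies in $K_R$ also lies in $K_{R'}$. As $R'$ increases to $R$, the set $K_{R'}$ increases to $K_R$. So we can choose $R'$ such that the first block is good with probability at least $1-\delta$. By stationarity the same bound holds for every block.

The set
$$\mathcal V=\{J\in\mathcal J\mid J\cap R'=J_0\cap R'\}$$
is open and closed, so $\nu_n(\mathcal V)\to\nu(\mathcal V)\ge p$ along the subsequence. By (3.9), the letters of a good block whose colours $\kappa_j^n$ lie in $\mathcal V$ form a free set. By (3.8), the number of positions in a good block with a colour in $\mathcal V$ is at most $m$ times the error of that block.

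Divide the first $n$ positions into blocks of length $m$ and a remainder shorter than $m$. Taking expectations gives
$$n\,\nu_n(\mathcal V)\le n\big(E\Delta_m(\xi)+\delta\big)+m .$$
Let $n\to\infty$ along the subsequence, and then let $\delta\to0$. We obtain $E\Delta_m(\xi)\ge p$. Since $p$ was chosen before $m$, this proves (iii). $\square$

For instance, let $R$ consist of the sequences whose length does not exceed their first entry. For $f_R$, stationary ergodic sequences achieve arbitrarily small limiting errors. By Corollary 3, some identically distributed sequence even achieves uniform convergence in mean. Yet no stationary sequence with common law $\pi$ does so.

The same construction limits the form which any general existence criterion could take.

**Corollary 10.**

*Let $S$, $\pi$ and $T$ be as in Theorem 9, and give $C(S,[0,1])^T$ the product of the uniform topologies. The set*
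$$\mathcal U=\{f\in C(S,[0,1])^T\mid C(\xi)=0\text{ for some }\xi\in\mathcal E(\pi)\}$$
*is analytic, and every analytic subset of a Polish space is its preimage under a Borel map. In particular $\mathcal U$ is not a Borel set.*

**Proof.** The ergodic shift invariant laws $Q$ with marginal $\pi$ form a Borel subset of the compact space of probability measures on $S^{\mathbf N}$. For each $n$ the map $(f,Q)\mapsto\int\Delta_n\,dQ$ is Borel, being the increasing limit of the continuous maps obtained from finite subsets of $T$. By (2.1), $\mathcal U$ is the projection of the Borel set of pairs $(f,Q)$, with $Q$ as above, for which $\inf_n\int\Delta_n\,dQ=0$. Hence $\mathcal U$ is analytic.

The set of trees for which a given pair $(k,A)$ is admissible is closed, so $R\mapsto f_R$ is a Borel map. By Theorem 9 and (2.1), $f_R\in\mathcal U$ exactly when $R$ has an infinite branch. The assertion now follows from (2.5). $\square$
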